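# Any Data, Fewer References: Optimal Variance for Stable Velocity Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far $n$ reference samples can reduce the variance of an unbiased flow matching target. Stable Velocity Matching (StableVM) uses independent references and has an asymptotic $O(1/n)$ variance bound, with a constant that depends on the data. We show that coupled references do better and remain exactly unbiased. For arbitrary data in $\mathbb R^d$, the optimal worst-case variance, normalized and averaged over a unit interval of log signal-to-noise ratio, is $n^{-2/d}(1+d^{-2}\log n)$ up to universal constants, for all $n$ and $d$. Independent references admit no such distribution-free rate. For bounded data, the rate $1/n$ improves to $n^{-2}$ with the original StableVM target, and to $\exp(-(c_d+o(1))n^{1/d}\log n)$ with weighted references, where $c_d=(d!)^{1/d}/d$. We prove that these rates, including the constant $c_d$, are optimal.

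## 1 Introduction

Flow matching (Lipman et al., 2022) learns a velocity field that carries noise to data. Conditional flow matching (CFM) trains this field by regression on the velocity of a single data point. The target has the correct conditional mean, but its variance can be large.

Yang et al. (2026) proposed StableVM, which averages the target over $n$ independent references. Their main theorem bounds its variance by $O(1/n)$ for bounded velocities and large $n$. A later version of their paper computes the coefficient of $1/n$, so a finer analysis of independent references cannot give a faster rate. Unbiasedness, however, does not require independence.

In this work, we optimize over all unbiased ways of drawing the references. Our contributions are as follows:

- **An optimal rate for arbitrary data.** We remove the boundedness and large-$n$ assumptions, and determine the best distribution-free rate uniformly in the dimension (Theorem 1). In high dimension we also find its exact constant (Theorem 2).

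- **Faster rates for bounded data.** We give explicit bounds that decay as $n^{-2}$ with equal weights, and faster than every power of $n$ with general weights (Theorem 3).

- **Matching lower bounds.** These hold for every unbiased batch, even one tailored to the data and the timestep (Theorems 1–4).

## 2 Preliminaries

**Flow Matching.** Let $q$ be a distribution on $\mathbb R^d$ with finite second moment. Let $x_t=\alpha_tx_0+\sigma_t\varepsilon$, where $x_0\sim q$ and $\varepsilon\sim\mathcal N(0,I)$. The conditional and marginal velocities are

$$v_t(x_t\mid x_0)=\frac{\sigma_t'}{\sigma_t}x_t+\kappa_tx_0,\qquad v_t(x_t)=\mathbb E[v_t(x_t\mid x_0)\mid x_t],$$

where $\kappa_t=\alpha_t'-\alpha_t\sigma_t'/\sigma_t$. We consider times with $\alpha_t,\sigma_t>0$ and $\kappa_t\ne0$, and write $u=\alpha_t^2/\sigma_t^2$ for the signal-to-noise ratio. The variance of CFM is $\mathcal V_{\rm CFM}(t)=\mathbb E\|v_t(x_t\mid x_0)-v_t(x_t)\|^2$.

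**Reference Batches.** A *batch of size $n$* for $q$ is a random probability measure $\mu=\sum_{i=1}^nw_i\delta_{x_0^i}$ with $\mathbb E\mu=q$. It is *uniform* if every $w_i=1/n$. Given $\mu$, draw $x_t\sim\sum_iw_i\,p_t(\cdot\mid x_0^i)$, where $p_t(\cdot\mid x_0)=\mathcal N(\alpha_tx_0,\sigma_t^2I)$, and set

$$\hat v=\frac{\sum_iw_i\,p_t(x_t\mid x_0^i)\,v_t(x_t\mid x_0^i)}{\sum_iw_i\,p_t(x_t\mid x_0^i)},\qquad \mathcal V_\mu(t)=\mathbb E\|\hat v-v_t(x_t)\|^2. \tag{1}$$

For a uniform batch, $\hat v$ is exactly the StableVM target. For independent references, Theorem 3 of Yang et al. states that, for bounded velocities and large $n$,

$$\mathcal V_{\rm StableVM}(t)\lessapprox\frac1{n-1}\Big(\frac1\epsilon\mathcal V_{\rm CFM}(t)+M\Big), \tag{2}$$

where $M$ is an integral over $\{p_t\le\epsilon\}$ that is assumed finite.

**Normalization.** Let $\mathcal U_\mu=u\,\mathcal V_\mu(t)/(d\kappa_t^2)$, and define $\mathcal U_{\rm CFM}$ in the same way. This is the variance per coordinate of the equivalent noise-prediction target. For the linear interpolant it equals $(1-t)^2\mathcal V_\mu(t)/d$. A *window* is an interval of values of $\log u$, and $\langle\cdot\rangle$ is the uniform average over it. Throughout, $c,C>0$ denote universal constants that may change between occurrences, and $N_j=\binom{d+j}{j}$.

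The bound (2) leaves two questions: 1) What can $n$ references guarantee for arbitrary data? 2) For bounded data, how far below $1/n$ can the variance go?

## 3 Variance-Optimal Reference Batches

### 3.1 Balanced Batches: Keeping the Target Unbiased

The first proposition is the usual conditioning argument for flow matching (Tong et al., 2023). Its proof is in Appendix A.1.

**Proposition 1.** *For every batch, $x_t$ has the same law as in CFM, and $\mathbb E[\hat v\mid x_t]=v_t(x_t)$. Hence $v_t$ minimizes the squared loss with target $\hat v$. Moreover, $\mathcal U_\mu\le\mathcal U_{\rm CFM}\le1$.*

Our basic tool is an application of Bansal's (2019) sub-isotropic rounding, proved for completeness in Appendix A.2. We write $\mu(f)=\int f\,d\mu$. For vector-valued quantities, $\operatorname{Var}$ is the trace of the covariance.

**Proposition 2.** *Let $q$ have compact support.*

*(a) There is a uniform batch of size $n$ such that $\operatorname{Var}\mu(f)\le N_jn^{-2}\sup_{\operatorname{supp}q}\|f\|^2$ for every $j$ and every polynomial map $f$ of degree at most $j$.*

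*(b) If $N_k\le n$, there is a batch of size $n$ that almost surely has the same moments as $q$ up to degree $k$, and such that, for every continuous $f$,*

$$\operatorname{Var}\mu(f)\le\frac{4(n+1)}{(n+1-N_k)^2}\operatorname{Var}_qf.$$

We call the batch in (b) *balanced to degree $k$*.

### 3.2 Localized Batches: Reducing Variance for Arbitrary Data

Independent references give no distribution-free reduction: for every $n$, they have $\sup_q\mathcal U_\mu=1$ (see Lemma 4). We instead draw a noisy copy $\zeta$ of a data point, and take the whole batch from the posterior of $x_0$ given $\zeta$. Define

$$\Lambda=n^{-2/d}\Big(1+\frac{\log n}{d^2}\Big)\le1.$$

**Theorem 1.** *Let $n,d\ge1$, and fix a window of length $1$.*

*(a) For every $q$, there is a batch of size $n$ with*

$$\langle\mathcal U_\mu\rangle\le C\Lambda .$$

*The same batch has $\mathcal U_\mu\le Cd\Lambda$ at every time in the window.*

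*(b) There is a $q$ for which every batch of size $n$ has $\mathcal U_\mu\ge c\Lambda$ at every time in the window. It is supported in a ball of radius $R$ with $R^2u\le Cd/\Lambda$ throughout the window.*

In high dimension, the original StableVM target already attains the optimal constant.

**Theorem 2.** *Fix a window of length $L$, and let $\delta\in(0,1)$. For every $q$, there are uniform batches of size $n$, one for each time, with*

$$\langle\mathcal U_\mu\rangle\le e^{4\delta}n^{-2/d}\Big(\langle\mathcal U_{\rm CFM}\rangle+\frac1L\Big)+36e^{-\delta^2d/16}.$$

*Conversely, $\sup_q\inf\langle\mathcal U_\mu\rangle\ge n^{-2/d}$, where the infimum is over all time-dependent batches of size $n$. Consequently, this minimax value is $(1+o(1))\,n^{-2/d}$ when $d,L\to\infty$ and $\log n=o(d^2)$.*

Both proofs are in Appendix A.5.

### 3.3 Bounded Data: Going Beyond the Monte Carlo Rate

For fixed $x_t$, the conditional velocity is bounded in $x_0$ exactly when $q$ has bounded support. Assume $\|x_0\|\le R$, and put

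$$s=R^2u,\qquad T_k(s)=\sum_{j\ge k}\frac{s^j}{j!}.$$

**Theorem 3.** *The batches of Proposition 2, which do not depend on $t$, satisfy the following at every $t$.*

*(a) The uniform batch has*

$$\mathcal V_\mu(t)\le\frac{4(d+1)}{n^2}\,e^{5s+4\sqrt{ds}}\,(\kappa_tR)^2 .$$

*Conversely, for each $n$ and $t$, there is a $q$ for which every uniform batch has variance at least $c(\kappa_tR)^2\min(n,d)/((1+s)n^2)$.*

*(b) The batch balanced to degree $k$ has*

$$\mathcal V_\mu(t)\le\frac{16(n+1)}{(n+1-N_k)^2}\,T_k(15s)\,\mathcal V_{\rm CFM}(t).$$

*In particular, $\mathcal V_\mu(t)\le\frac{64}{n}T_k(15s)\,\mathcal V_{\rm CFM}(t)$ whenever $N_k\le\lceil n/2\rceil$.*

Part (b) has the form of (2), with $1/\epsilon$ replaced by a factor that decays factorially in $k$, and with no additive term. To state its optimality, define

$$\mathcal V_n^\star(s)=\sup_q\inf_\mu\frac{\mathcal V_\mu(t)}{(\kappa_tR)^2},\qquad k(n)=\max\{k:N_k\le n\},\qquad \Gamma_n(s)=\min\Big\{1,\frac{T_{k(n)}(s)}n\Big\}.$$

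Here $q$ ranges over distributions on the ball of radius $R$, and $\mu$ over batches of size $n$.

**Theorem 4.** *(a) If $n\le4^d$, then for all $s>0$,*

$$c\,\Gamma_{4n}(cs)\le\Big(1+\frac sd\Big)\mathcal V_n^\star(s)\le64\,\Gamma_{\lceil n/2\rceil}(15s).$$

*(b) If $n>4^d$, let $k=k(n)$ and $s_\star=k^2/(d+\log k)$. There is a universal $c_0>0$ such that, for $s\le c_0s_\star$,*

$$c\Big(1+\frac k{cs}\Big)^{-k}\le\mathcal V_n^\star(s)\le C\Big(1+\frac k{Cs}\Big)^{-k}.$$

*In particular, for fixed $d$ and $s$, as $n\to\infty$,*

$$\log\frac1{\mathcal V_n^\star(s)}\sim\frac{(d!)^{1/d}}d\,n^{1/d}\log n .$$

The proofs are in Appendix A.6. The range in (b) is the natural one. We have $s_\star\asymp d/\Lambda$, so the polynomial lower bound of Theorem 1(b) applies once $s\ge Cs_\star$.

Part (a) also shows when coupling cannot help. If $4n\le d$, then $k(4n)=0$. Independent references are then optimal in the worst case, up to constant factors in the variance and in $s$.

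## 4 Related Works

**Variance Reduction for Diffusion/Flow Models.** Multi-reference targets were introduced by Xu et al. (2023), and were studied for flow matching by Bertrand et al. (2025) and Yang et al. (2026). These works use ordinary random batches. Niedoba et al. (2024) select nearest neighbours after seeing $x_t$, which gives a biased estimator outside the class (1). Our localization step is related to stochastic localization in the form given by El Alaoui and Montanari (2022). The proof of Theorem 2 also uses Wyner's (1975) soft covering idea.

**Approximation of Gaussian Mixtures.** The closest work to Theorem 4(b) is that of Ma, Wu and Yang (2024). They determine the best approximation of a one-dimensional Gaussian mixture by $n$ atoms in $f$-divergences, and find the same change from the exponent $k\log(k/s)$ to $k^2/s$. Our problem concerns velocities, holds in every dimension, and imposes $\mathbb E\mu=q$. Theorem 1 has no counterpart in $f$-divergence, since $n$ atoms cannot approximate an arbitrarily spread density. Lemma 1 adapts the moment comparison of Wu and Yang (2020).

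Barletta and Dytso (2026) study Fisher information and support size for Gaussian mixtures. By (3) below, lower bounds on Fisher information give lower bounds on variance. The fixed-dimension case of Theorem 1(b) may therefore overlap with their work, and we claim no priority for that case.

**Balanced Sampling and Thinning.** Martingale rounding under linear constraints goes back to the cube method (Deville and Tillé, 2004). The covariance control we use is due to Bansal and Garg (2017) and Bansal (2019). Quadratic gains over independent sampling are known for kernel thinning (Dwivedi and Mackey, 2021) and attention coresets (Liberty et al., 2026). Theorem 3(a) is a gain of that kind for an exactly unbiased training target.

## 5 Conclusion

Coupling the references of StableVM preserves unbiasedness, gives an optimal distribution-free rate, and improves the $1/n$ rate for bounded data. Some questions remain. At a single time, the two bounds of Theorem 1 differ by a factor $d$. Theorem 4(b) does not resolve the transition at $s\asymp s_\star$. Finally, we count references and not the cost of selecting them, and we report no experiments.

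## A Proofs

### A.1 Notation and Proof of Unbiasedness (Proposition 1)

*Proof of Proposition 1.* Draw $x_0\sim\mu$, and then $x_t$ from $p_t(\cdot\mid x_0)$. Since $\mathbb E\mu=q$, this pair has the CFM law. By Bayes' rule, $\hat v=\mathbb E[v_t(x_t\mid x_0)\mid x_t,\mu]$. The tower property gives unbiasedness, and Jensen's inequality gives $\mathcal U_\mu\le\mathcal U_{\rm CFM}$. Estimating $x_0$ by $x_t/\alpha_t$ gives $\mathcal U_{\rm CFM}\le1$. $\square$

From now on, put $\theta=\sqrt u\,x_0$ and $y=\theta+\varepsilon$, and let $q,\mu$ denote laws of $\theta$. Let $\varphi$ be the standard Gaussian density and $\gamma$ its measure. For a prior $\nu$, put $p_\nu=\nu*\varphi$. Its posterior mean is $m_\nu(y)=y+\nabla\log p_\nu(y)$. With $r=p_\mu/p_q$, define

$$D(\mu\|q)=\int\|m_\mu-m_q\|^2p_\mu=4\int\|\nabla\sqrt r\|^2p_q,\qquad H=\|\sqrt{p_\mu}-\sqrt{p_q}\|_2 .$$

Note that $H^2\le\|p_\mu-p_q\|_1$. Write $J(p)=4\|\nabla\sqrt p\|_2^2$ for Fisher information, $S$ for discrete or differential entropy, and $I(\cdot\,;\cdot)$ for mutual information. Since $\nabla\log p_\mu=-\mathbb E[\varepsilon\mid y,\mu]$, orthogonality of conditional expectations gives

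$$d\,\mathcal U_\mu=\mathbb ED(\mu\|q)=\mathbb EJ(p_\mu)-J(p_q). \tag{3}$$

For bounded data, $\|\theta\|^2\le s$ and $\mathcal V_\mu/(\kappa_tR)^2=\mathbb ED/s$.

We use the following standard facts. For F1 and F2, see Bakry et al. (2014).

- **F1 (Nelson).** The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2(\gamma)$ to $L^4(\gamma)$. Polynomials of degree at most $j$ therefore satisfy $\|g\|_4\le3^{j/2}\|g\|_2$.
- **F2 (Bakry–Émery).** A density $e^{-V}$ with $\nabla^2V\succeq\rho I$, $\rho>0$, satisfies $\operatorname{Ent}f^2\le\frac2\rho\mathbb E\|\nabla f\|^2$ and $\operatorname{Var}f\le\frac1\rho\mathbb E\|\nabla f\|^2$. Log-Sobolev inequalities pass to products with the same constant.
- **F3 (Bardet et al., 2018, Theorem 1.2).** If $q$ is supported in a ball of radius $\sqrt s$, then $\operatorname{Var}_{p_q}f\le e^{4s}\int\|\nabla f\|^2p_q$.
- **F4 (Stam, 1959).** We have $J(p)\ge2\pi ed\,e^{-2S(p)/d}$. Convolution does not increase $J$, and $\frac d{d\tau}S(\eta+\sqrt\tau\varepsilon)=\frac12J(\eta+\sqrt\tau\varepsilon)$.
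- **F5 (Guo et al., 2005).** We have $\frac d{du}I(\theta;\sqrt u\theta+\varepsilon)=\frac12\operatorname{mmse}(u)$, where $\operatorname{mmse}(u)$ is the least mean squared error for estimating $\theta$ from this observation.
- **F6 (Bernstein).** If $|F|\le1$ and $\hat F$ is supported in the ball of radius $\Omega$, then every $l$-th derivative of $F$ along a unit vector is bounded by $\Omega^l$.

We also use the classical density $f_w(\eta)=\prod_iw^{-1}\cos^2(\pi\eta_i/2w)$ on $[-w,w]^d$. Differentiating $\sqrt{f_w}$ gives

$$J(f_w)=\frac{\pi^2d}{w^2},\qquad \big\|\sqrt{f_w(\cdot-a)}-\sqrt{f_w}\big\|_2^2\le\frac{\pi^2\|a\|^2}{4w^2}. \tag{4}$$

Finally, suppose $n>4^d$ and $k=k(n)$. Then $k\ge d$ and $(k/d)^d\le N_k\le n<N_{k+1}\le(3ek/d)^d$. Hence

$$k/d\le n^{1/d}\le3ek/d,\qquad s_\star\asymp d/\Lambda. \tag{5}$$

### A.2 Construction of Balanced Batches (Proposition 2)

**A covariance matrix.** Let $W\subset\mathbb R^a$ be a nonzero subspace, and let $\beta\ge a/\dim W$. We claim that some nonzero $U\succeq0$ with range in $W$ satisfies $U\preceq\beta\operatorname{diag}U$.

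Apply the minimax theorem to $\langle G,\beta\operatorname{diag}U-U\rangle$ over positive semidefinite matrices of trace one, with $U$ restricted to have range in $W$. By continuity, it suffices to find, for each $G\succ0$ with diagonal part $E$, a nonzero $v\in W$ with $v^\top Gv\le\beta v^\top Ev$. The matrix $E^{-1/2}GE^{-1/2}$ has trace $a$. Its least Rayleigh quotient on $E^{1/2}W$ is therefore at most $a/\dim W$, which proves the claim.

**The walk.** Suppose first that $q$ has finite support. List each atom $\ell$ times, and give each copy $x_i$ the value $z_i=q(\{x_i\})$. Put $\mu_z=\ell^{-1}\sum_iz_i\delta_{x_i}$ and $A=\{i:0<z_i<1\}$.

A *step of degree $j$* is possible when $|A|>N_j$. Let $W$ consist of the $v\in\mathbb R^A$ with $\sum_iv_if(x_i)=0$ for all polynomials $f$ of degree at most $j$. Take $U=\sum_rv_rv_r^\top$ as above, with nonzero $v_r\in W$ and $\beta=|A|/(|A|-N_j)$. Let $z-a_rv_r$ and $z+b_rv_r$ be the points where the line through $z$ in direction $v_r$ leaves the unit cube. Choose $r$ with probability proportional to $1/(a_rb_r)$, and move to one of these two points with mean displacement zero.

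This step has covariance proportional to $U$. It decreases $|A|$ and preserves the moments of $\mu_z$ up to degree $j$. The walk is thus a finite martingale, and its final measure $\mu$ has mean $q$. If all steps have $\beta\le\bar\beta$, orthogonality of the increments gives, for every stopping time $\tau$,

$$\mathbb E\|\mu(f)-\mu_{z^\tau}(f)\|^2\le\frac{\bar\beta}{\ell^2}\sum_i\|f(x_i)\|^2\,\mathbb E(z_i^{\rm end}-z_i^\tau)^2\le\frac{\bar\beta}{\ell^2}\sum_i\|f(x_i)\|^2\,\mathbb E[z_i^\tau(1-z_i^\tau)]. \tag{6}$$

**Part (a).** Take $\ell=n$. Since $\sum z_i$ is an integer, a nonempty $A$ has at least two elements. At each step use the largest $j$ with $2N_j\le|A|$, so that $\bar\beta=2$. The walk ends at a uniform batch. A polynomial of degree at most $j$ is preserved until the first time $\tau$ at which $|A|<2N_j$. Now (6) gives the claim.

**Part (b).** Take $\ell=\lceil(n+1-N_k)/2\rceil$, and make steps of degree $k$ while $|A|\ge N_k+\ell$. If the final $A$ is empty, there are at most $\ell\le n$ atoms. Otherwise at most $\ell-1$ coordinates equal one, so there are at most $N_k+2\ell-2\le n$ atoms. We can take $\bar\beta=(N_k+\ell)/\ell\le(n+1)/\ell$. Applying (6) to $f-q(f)$ with $\tau=0$ gives $\operatorname{Var}\mu(f)\le(n+1)\ell^{-2}\operatorname{Var}_qf$.

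**General $q$.** Approximate $q$ weakly by finitely supported measures on $\operatorname{supp}q$. The weights and atoms lie in a compact space, so the batches converge in law along a subsequence. Every stated property involves only the first two moments of $\mu(f)$ for continuous $f$, and passes to the limit. $\square$

### A.3 Lemmas for the Upper Bounds

**Lemma 1.** *Let $\mu,q$ be supported in $\{\|\theta\|^2\le s\}$. Put $x=\theta/\sqrt s$ and $M_j=\|\int x^{\otimes j}d(\mu-q)\|^2$. Then*

$$\frac{D(\mu\|q)}s\le2e^{3s/2}\sum_{j\ge0}\frac{(3s)^j}{j!}(M_j+M_{j+1}).$$

*Proof.* Let $L_\theta(y)=e^{\langle\theta,y\rangle-\|\theta\|^2/2}$ and $L_\mu=\int L_\theta\,d\mu$. Put $A=\int xL_\theta\,d(\mu-q)$ and $B=\int L_\theta\,d(\mu-q)$. Then

$$L_\mu\,(m_\mu-m_q)/\sqrt s=A-Bm_q/\sqrt s,\qquad\|m_q\|\le\sqrt s .$$

Jensen's inequality gives $\int L_\mu^{-2}d\gamma\le e^{3s}$. By Cauchy–Schwarz, with norms taken under $\gamma$,

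$$D/s\le2\int\frac{\|A\|^2+B^2}{L_\mu}\,d\gamma\le2e^{3s/2}\Big(\sum_l\|A_l\|_4^2+\|B\|_4^2\Big).$$

The operator in F1 maps $L_{\sqrt3\theta}$ to $L_\theta$, and $\int L_{\sqrt3\theta}L_{\sqrt3\theta'}\,d\gamma=e^{3s\langle x,x'\rangle}$. Expanding this exponential gives

$$\|B\|_4^2\le\sum_j\frac{(3s)^j}{j!}M_j,\qquad\sum_l\|A_l\|_4^2\le\sum_j\frac{(3s)^j}{j!}M_{j+1}.\qquad\square$$

**Lemma 2.** *Every batch satisfies $\mathbb ED(\mu\|q)\le16d\,\mathbb EH$.*

*Proof.* For any Gaussian mixture $p=p_\nu$,

$$\Delta\sqrt p=\sqrt p\,\Big(\tfrac12\mathbb E[\|\varepsilon\|^2-d\mid y]-\tfrac14\|\mathbb E[\varepsilon\mid y]\|^2\Big).$$

Thus $\|\Delta\sqrt p\|_2\le\frac12\sqrt{2d}+\frac14\sqrt{d(d+2)}\le2d$. Integration by parts gives

$$J(p_\mu)-J(p_q)=-4\int(\sqrt{p_\mu}-\sqrt{p_q})\,\Delta(\sqrt{p_\mu}+\sqrt{p_q})\le16dH.$$

Now apply (3). $\square$

**Lemma 3.** *Let $q$ be supported in a ball of radius $\sqrt s$, and let $c_2=1/(16e^4)$. Every batch that matches the moments of $q$ up to degree $k\ge1$ satisfies*

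$$\mathbb ED(\mu\|q)\le32d\big(2^{d/8}e^{-c_2k^2/s}+e^{-k/2}\big).$$

*Proof.* Centre the ball at zero, and put $\Omega=k/(e^2\sqrt s)$. Let $\psi$ be the $L^2$ projection of $\sqrt\varphi$ onto frequencies of norm at most $\Omega/2$. By Plancherel's theorem,

$$\|\psi-\sqrt\varphi\|_2^2=\mathbb P(\|\varepsilon\|>\Omega)\le2^{d/2}e^{-\Omega^2/4}.$$

Hence $\|\psi^2-\varphi\|_1\le2\cdot2^{d/4}e^{-\Omega^2/8}$.

For $|g|\le1$, the function $F(\theta)=\int g(y)\psi^2(y-\theta)\,dy$ satisfies the hypotheses of F6. On the ball, it differs from its Taylor polynomial of degree $k$ by at most $(\Omega\sqrt s)^{k+1}/(k+1)!\le e^{-k}$. That polynomial has the same integral under $\mu$ and $q$. Taking the supremum over $g$ gives

$$H^2\le\|p_\mu-p_q\|_1\le4\cdot2^{d/4}e^{-\Omega^2/8}+2e^{-k}.$$

Now apply Lemma 2. $\square$

We fix $c_0=c_2/2$. For $s\le c_0s_\star$, we then have

$$2^{d/8}e^{-c_2k^2/s}\le\min\{k^{-2},\,e^{-c_2k^2/(2s)}\}. \tag{7}$$

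### A.4 Lemmas for the Lower Bounds

**Lemma 4.** *If $q$ has density $f_w$, then every batch of size $n$ has $\mathcal U_\mu\ge n^{-2/d}-\pi^2/w^2$. For independent references, $\mathcal U_\mu\to1$ as $w\to\infty$.*

*Proof.* We have $S(p_\mu)\le\log n+\frac d2\log(2\pi e)$. So F4 gives $J(p_\mu)\ge dn^{-2/d}$ and $J(p_q)\le\pi^2d/w^2$, and (3) gives the first claim.

Independent references are the dilation by $w$ of $n$ almost surely distinct points. As $w\to\infty$, their error $\mathbb E[\|\theta-m_\mu(y)\|^2\mid\mu]=d-J(p_\mu)$ tends to zero. Dominated convergence and (3) give the second claim. $\square$

The remaining examples have finite support. In that case, $\mathbb E\mu=q$ forces $\mu$ to be supported on $\operatorname{supp}q$.

**Lemma 5.** *Let $m=\lceil e^4n^{1/d}\rceil$ and $0<h\le1$. Let $q$ be uniform on $h\{0,\dots,m-1\}^d$. For a universal $A_0\ge1$, every probability measure $\mu$ on at most $n$ of these points satisfies*

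$$D(\mu\|q)\ge c\min\Big\{e^{-A_0d/h^2},\ \frac d{1+h^2m^2}\Big\}.$$

*Proof.* Let $B=\operatorname{supp}\mu$, so that $q(B)\le e^{-4d}$. Let $\mu'$ be the image of $p_\mu$ under the posterior kernel $y\mapsto q(\cdot\mid y)$. This kernel maps $p_q$ to $q$.

*Case 1: $\mu'(B)\le1/2$.* Let $y,y'$ be independent noisy observations of one $\theta\sim q$. Weighting their joint law by $r(y')$ gives $y'$ the density $p_\mu$. Weighting it by $r(y)$ gives $y'$ the density $p_{\mu'}$. By Cauchy–Schwarz and the Gaussian Poincaré inequality,

$$\|p_\mu-p_{\mu'}\|_1\le\mathbb E|r(y)-r(y')|\le2\Big(\mathbb E\big(\sqrt{r(y)}-\sqrt{r(y')}\big)^2\Big)^{1/2}\le\sqrt{2D}.$$

Fix a real even function $F$ with $\hat F\in C_c^\infty(\mathbb R)$ and $F(i)=\mathbf 1_{i=0}$ for integers $i$. For example, multiply $\sin(\pi z)/(\pi z)$ by an even band-limited Schwartz function that equals one at zero. Define $G$ by $\hat G(\omega)=\hat F(\omega)e^{\omega^2/2h^2}$. Then $\mathbb EG(z+\varepsilon_1/h)=F(z)$. Bounding $\hat G$ and $\hat G''$ in $L^1$ gives $|G(z)|\le e^{C/h^2}/(1+z^2)$.

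The function $g(y)=\sum_{ha\in B}\prod_lG(y_l/h-a_l)$ therefore has $\|g\|_\infty\le e^{Cd/h^2}$. It also has $\int gp_\nu=\nu(B)$ for every $\nu$ on the grid. Hence $1/2\le\mu(B)-\mu'(B)\le e^{Cd/h^2}\sqrt{2D}$.

*Case 2: $\mu'(B)>1/2$.* Data processing gives

$$\mathrm{KL}(p_\mu\|p_q)\ge\mu'(B)\log\frac1{q(B)}-\log2\ge d.$$

It remains to prove a log-Sobolev inequality for $p_q$. Work first in one dimension. For a smooth $f$, put $a(v)=(\mathbb Ef(v+\varepsilon_1)^2)^{1/2}$ and $\mathcal E=\int f'^2p_q$. For $0\le v\le h$, we have $\varphi(y-v)\le e^{1/8}(\varphi(y)+\varphi(y-h))$. By Minkowski's inequality and Cauchy–Schwarz, the oscillation of $a$ on the grid satisfies

$$\operatorname{osc}(a)^2\le hm\int_0^{h(m-1)}\mathbb Ef'(v+\varepsilon_1)^2\,dv\le3h^2m^2\mathcal E .$$

Also, $\operatorname{Ent}_q(a^2)\le\operatorname{Var}_q(a^2)/q(a^2)\le2\operatorname{osc}(a)^2$. Applying F2 within each Gaussian component now gives

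$$\operatorname{Ent}_{p_q}f^2\le2\mathcal E+\operatorname{Ent}_q(a^2)\le(2+6h^2m^2)\mathcal E.$$

Pass to the product and take $f=\sqrt r$. This yields $d\le\mathrm{KL}(p_\mu\|p_q)\le2(1+h^2m^2)D$. $\square$

**Lemma 6.** *There is a universal $c_1\in(0,1)$ with the following property. For each $j\ge1$, there is a set $\mathcal X_j$ in the ball of radius $\sqrt j$ such that, for $0<s\le j$ and all probability measures $\mu,q$ on $\sqrt{s/j}\,\mathcal X_j$,*

$$D(\mu\|q)\ge(c_1s/j)^j\,\|\mu-q\|_{\ell^2}^2 .$$

*Its size is $N_j$ if $j\ge d$, and $\binom{d+j-1}j\ge N_j/2$ if $j<d$.*

*Proof.* For a multi-index $a$, let $z_a=(\sqrt{a_1},\dots,\sqrt{a_d})$. Let $\mathcal X_j$ consist of the $z_a$ with $|a|\le j$ if $j\ge d$, and of those with $|a|=j$ if $j<d$.

*Interpolation.* Give polynomials the norm $\|\sum_bP_bz^b\|^2=\sum_bb!\,P_b^2$, which is multiplicative over distinct variables. Put

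$$\pi_l(z)=\prod_{0\le i<l}(z-\sqrt i),\qquad\omega_{i,l}=\prod_{0\le i'\le l,\ i'\ne i}(\sqrt i-\sqrt{i'}).$$

Multiplication by $z$ has norm at most $\sqrt l$ on polynomials of degree below $l$. So $\|\pi_l\|\le(2\sqrt l)^l$. We also have $|\omega_{i,l}|\ge i!\,(l-i)!/(2\sqrt l)^l\ge l!/(4\sqrt l)^l$. Thus $\|\pi_l/\omega_{i,l}\|\le(8e)^l$.

By Newton's interpolation formula in each coordinate,

$$\ell_a(z)=\sum_{b\ge a,\ |b|\le j}\ \prod_{i=1}^d\frac{\pi_{b_i}(z_i)}{\omega_{a_i,b_i}}$$

satisfies $\ell_a(z_{a'})=\mathbf 1_{a=a'}$ for $|a'|\le j$. The restriction $|b|\le j$ is harmless, because only terms with $b\le a'$ are nonzero at $z_{a'}$. Each summand has norm at most $(8e)^j$.

Let $\xi=\mu-q$ and $P=\sum_a\xi_a\ell_a$. If $j\ge d$, then $N_j\le4^j$, so

$$\|P\|\le N_j^{3/2}(8e)^j\|\xi\|\le(64e)^j\|\xi\|.$$

If $j<d$, each $\ell_a$ is a single product. Each of its monomials involves exactly the variables in the support of $a$. So the $\ell_a$ with different supports are orthogonal, and at most $2^j$ of them share a support. The bound $\|P\|\le(64e)^j\|\xi\|$ follows again.

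*Testing.* Put $\lambda=\sqrt{s/j}\le1$ and $g=\sum_bP_b\lambda^{-|b|}\mathrm{He}_b$, where $\mathrm{He}_b$ are the probabilists' Hermite polynomials. Then $\mathbb Eg(\lambda z+\varepsilon)=P(z)$ and $\|g\|_{L^2(\gamma)}\le\lambda^{-j}\|P\|$. For $\|\theta\|^2\le j$, F1 gives

$$\mathbb Eg(\theta+\varepsilon)^2\le\|g\|_4^2\|L_\theta\|_2\le3^je^{j/2}\|g\|_2^2.$$

By Cauchy–Schwarz,

$$\|\xi\|^2=\int g\,(p_\mu-p_q)\le2H\cdot3^{j/2}e^{j/4}(64e/\lambda)^j\|\xi\| .$$

Finally, F3 gives $D\ge4e^{-4j}\operatorname{Var}_{p_q}\sqrt r\ge2e^{-4j}H^2$. $\square$

### A.5 Proofs for Arbitrary Data (Theorem 1 and Theorem 2)

Let $\zeta=\theta+\eta$, with $\eta$ independent of $(\theta,\varepsilon)$. Let $q_\zeta$ be the law of $\theta$ given $\zeta$. If $\mu$ is, conditionally on $\zeta$, a batch for $q_\zeta$, then it is a batch for $q$. Sampling $\zeta,\mu,\theta,y$ in this order and using orthogonality gives

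$$\mathbb ED(\mu\|q)=\mathbb ED(\mu\|q_\zeta)+\mathbb E\big\|\mathbb E[\theta\mid y,\zeta]-\mathbb E[\theta\mid y]\big\|^2. \tag{8}$$

*Proof of Theorem 1.* Rescale so that the observations in the window are $y_u=\sqrt u\,\theta+\varepsilon$, with $u\in[1,e]$.

**(a)** If $n\le4^d$, every batch has $\mathcal U_\mu\le1\le16\Lambda$. Assume $n>4^d$, and put $k=k(n)$. Take $\eta\sim f_w$ with $edw^2=c_0s_\star$. By (5), $w^{-2}\le C\Lambda$.

Let $\mu$ be a batch for $q_\zeta$ that matches moments up to degree $k$. It can be chosen measurably in $\zeta$. Indeed, after translation to a fixed cube, the admissible pairs (distribution, batch law) form a compact set. Its sections are nonempty by Proposition 2, so it has a Borel selector.

At each $u\in[1,e]$, the rescaled $q_\zeta$ lies in a ball of squared radius $c_0s_\star$. By Lemma 3, (7) and (5), the first term of (8) is at most $Cd/k^2\le Cd\Lambda$.

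The second term is $uG(u)$, where $G(u)=\mathbb E\|\mathbb E[\theta\mid y_u,\zeta]-\mathbb E[\theta\mid y_u]\|^2$. Its average over the window is $\int_1^eG(u)\,du$. Apply F5 with and without conditioning on $\zeta$, then data processing, and then F4:

$$\begin{aligned}\frac12\int_1^eG(u)\,du&=I(\zeta;y_e)-I(\zeta;y_1)\le I(\zeta;\theta)-I(\zeta;y_1)\\&=S(\zeta\mid y_1)-S(\eta)\le S(\eta-\varepsilon)-S(\eta)\le\frac12J(f_w).\end{aligned}$$

By (4), this is at most $Cd\Lambda$. With (3), the averaged bound follows.

For the bound at a single time, let $\theta,\theta'$ be conditionally independent posterior draws given $y_u$. For a fixed value of $\zeta$, write $f=f_w(\zeta-\theta)$, $f'=f_w(\zeta-\theta')$ and $\bar f=\mathbb E[f\mid y_u]$. Then $\bar f$ is the conditional density of $\zeta$, and

$$\bar f\cdot\big(\mathbb E[\theta\mid y_u,\zeta]-\mathbb E[\theta\mid y_u]\big)=\tfrac12\mathbb E[(\theta-\theta')(f-f')\mid y_u].$$

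By Cauchy–Schwarz, the squared norm of the right side is at most $\bar f\,\mathbb E[\|\theta-\theta'\|^2(\sqrt f-\sqrt{f'})^2\mid y_u]$. Divide by $\bar f$, integrate over $\zeta$, and use (4). Since $\sqrt u(\theta-\theta')$ is a difference of two standard Gaussian vectors,

$$uG(u)\le\frac{\pi^2u}{4w^2}\,\mathbb E\|\theta-\theta'\|^4\le\frac{4\pi^2d(d+2)}{w^2}\le Cd^2\Lambda.$$

**(b)** If $\log n\le eA_0d^2$, then $\Lambda\asymp n^{-2/d}$. Lemma 4 with $w^2=2\pi^2n^{2/d}$ gives the claim throughout the window.

Otherwise, take the grid of Lemma 5 with spacing $h_0=(A_0d^2/\log n)^{1/2}$. Throughout the window, the spacing $h=\sqrt u\,h_0$ is at most one. It satisfies $h^2m^2\asymp1/\Lambda$ and $e^{-A_0d/h^2}\ge n^{-1/d}$. With $x=(\log n)/d\ge d$, we have $d\Lambda\le2xe^{-2x}\le e^{-x}=n^{-1/d}$. Lemma 5 therefore gives $D\ge cd\Lambda$.

In both cases the squared radius of the rescaled support is at most $Cd/\Lambda$. $\square$

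*Proof of Theorem 2.* Put $\beta=e^{4\delta}n^{-2/d}$. If $\beta\ge1$, the upper bound follows from Proposition 1. Otherwise define $w$ by $1+w^2=1/\beta$. At each time, take $\eta\sim\mathcal N(0,w^2I)$ in the units $y=\theta+\varepsilon$, and draw the $n$ references independently from $q_\zeta$.

*First term of (8).* Let $g$ be the density of $\mathcal N(0,(1+w^2)I)$, and put $K=(1+w^2)^{d/2}e^{\delta d}=ne^{-\delta d}$. Split $\varphi(y-\theta)$ into two parts, according to whether it is at most $Kg(y-\zeta)$.

Given $\zeta$, the empirical mean of the first part has variance at most $Kg(y-\zeta)p_{q_\zeta}(y)/n$ at each $y$. By Cauchy–Schwarz, its expected $L^1$ error is at most $\sqrt{K/n}$.

The second part has expected mass $\mathbb P(\|Z\|^2-\|\varepsilon\|^2>2\delta d)$, where $Z=(y-\zeta)/\sqrt{1+w^2}$ is standard Gaussian. By the chi-squared tail bounds, this is at most $2e^{-\delta^2d/8}$. Hence

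$$\mathbb E\|p_\mu-p_{q_\zeta}\|_1\le e^{-\delta d/2}+4e^{-\delta^2d/8}\le5e^{-\delta^2d/8}.$$

Lemma 2 gives $\mathbb ED(\mu\|q_\zeta)\le36d\,e^{-\delta^2d/16}$.

*Second term of (8).* Let $\operatorname{mmse}(u)\le d/u$ be the error for estimating $x_0$, so that $d\,\mathcal U_{\rm CFM}=u\operatorname{mmse}(u)$. Observing $\zeta$ as well as $y$ multiplies the signal-to-noise ratio by $\lambda=1+w^{-2}=1/(1-\beta)$. The second term is therefore $u(\operatorname{mmse}(u)-\operatorname{mmse}(\lambda u))$. Its integral against $du/u$ over the window $u\in[a,b]$ is

$$\int_a^b\operatorname{mmse}-\frac1\lambda\int_{\lambda a}^{\lambda b}\operatorname{mmse}\le\beta\int_a^b\operatorname{mmse}+\frac1\lambda\int_a^{\lambda a}\operatorname{mmse}\le\beta dL\langle\mathcal U_{\rm CFM}\rangle+\beta d,$$

where we used $(\log\lambda)/\lambda\le\beta$. Dividing by $dL$ proves the upper bound.

The lower bound is Lemma 4 with $w\to\infty$. For the last claim, let $\delta\to0$ slowly enough that $\delta^2d/16-2(\log n)/d\to\infty$. $\square$

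### A.6 Proofs for Bounded Data (Theorem 3 and Theorem 4)

*Proof of Theorem 3.* **(a)** Proposition 2(a) gives $\mathbb EM_j\le N_j/n^2$. We have $N_j\le N_{j+1}\le(d+1)N_j$. Vandermonde's identity gives

$$\sum_j\frac{z^j}{j!}N_j=e^z\sum_i\binom di\frac{z^i}{i!}\le e^{z+2\sqrt{dz}}.$$

Lemma 1 with $z=3s$ proves the upper bound.

For the converse, use Lemma 6 with $j=1$ and squared radius $\min(s,1)$. Take $m=\min(2n,|\mathcal X_1|)$ points. Give mass $1/(2n)$ to each of $m-1$ of them, and the remaining mass to the last. A uniform batch has masses in $\frac1n\mathbb Z$, so

$$\|\mu-q\|_{\ell^2}^2\ge\frac{m-1}{4n^2}\ge\frac{\min(n,d)}{8n^2}.$$

**(b)** Put $x=\theta/\sqrt s$, $\tau=\operatorname{Var}_qx$ and $b=4(n+1)/(n+1-N_k)^2$. The map $x\mapsto x^{\otimes j}$ is $j$-Lipschitz on the unit ball, so $\mathbb EM_j\le bj^2\tau$. Also $M_j=0$ for $j\le k$. Since $(j+1)^2\le4^j$, Lemma 1 gives

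$$\mathbb ED/s\le4b\tau e^{3s/2}T_k(12s).$$

We next compare $\tau$ with the CFM variance. Two conditionally independent posterior draws $\theta,\theta'$ have the following density with respect to $q\otimes q$:

$$\int\frac{\varphi(y-\theta)\varphi(y-\theta')}{p_q(y)}\,dy\ge\Big(\int\sqrt{\varphi(y-\theta)\varphi(y-\theta')}\,dy\Big)^2=e^{-\|\theta-\theta'\|^2/4}\ge e^{-s}.$$

Hence $\mathcal V_{\rm CFM}/(\kappa_tR)^2=\frac12\mathbb E\|x-x'\|^2\ge e^{-s}\tau$. The inequality $e^aT_k(z)\le T_k(a+z)$ for $a,z\ge0$ completes the proof. $\square$

For independent references, the same argument with $k=0$ and $b=1/n$ gives the bound $4e^{15s}\mathcal V_{\rm CFM}/n$. This justifies the last remark of Section 3.3.

*Proof of Theorem 4.* The quantity $s\mathcal V_n^\star(s)$ is a supremum over distributions on the ball of radius $\sqrt s$, so it is nondecreasing in $s$. We also use the following observation. If $q$ is uniform on $m$ points and $\mu$ is supported on at most $n$ of them, then

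$$\|\mu-q\|_{\ell^2}^2=\|\mu\|_{\ell^2}^2-\frac1m\ge\frac1n-\frac1m. \tag{9}$$

**(a), upper bound.** Estimating $x$ by $\sqrt s\,y/(s+d)$ shows that $\mathcal V_{\rm CFM}/(\kappa_tR)^2\le d/(d+s)$. Combine this with Proposition 1 and with Theorem 3(b) at degree $k(\lceil n/2\rceil)$.

**(a), lower bound.** Put $k=k(4n)$ and $j=k+1$, so that $|\mathcal X_j|>2n$. Fix $K=\max\{4,256\log(1/c_1)\}$.

*Case 1: $s\le Kj$.* Apply Lemma 6 at $s/K$, with $q$ uniform on $2n$ points. By (9),

$$\mathcal V_n^\star(s)\ge\frac1{2ns}\Big(\frac{c_1s}{Kj}\Big)^j\ge\frac cnT_k(cs).$$

The last step uses $j^j\le e^j2^kk!$ and $T_k(z)\le e^zz^k/k!$.

*Case 2: $Kj<s\le d$.* Split $\theta=(\theta_1,\theta_2)$ into blocks of dimensions $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$. Take $q=q_1\otimes q_2$, with the following factors.

- The factor $q_1$ is uniform on $\{\pm a\}^{d_1}$, where $d_1a^2=s/8$. Thus $a^2\le1/2$.
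- The factor $q_2$ is uniform on $2n$ points of $\mathcal X_{2j}\subset\mathbb R^{d_2}$. There are enough points, because $d_2\ge2j$ implies $\prod_{i\le2j}(1+d_2/i)\ge\prod_{i\le j}(1+d/i)=N_j>4n$.

Then $\|\theta\|^2\le s/8+2j\le s$. Let $\mu_1$ be the first marginal of $\mu$, and let $\nu$ be the law of $\theta_2$ given $(\mu,y_1)$. The two blocks of $m_q$ depend only on $y_1$ and $y_2$, respectively. Jensen's inequality in the first block gives

$$\mathbb ED(\mu\|q)\ge\mathbb ED(\mu_1\|q_1)+\mathbb ED(\nu\|q_2).$$

If the first term is at least $s/64$, we are done. Suppose it is smaller. We have $-\nabla^2\log p_{q_1}\succeq(1-a^2)I\succeq I/2$, so F2 gives

$$I(\mu;y_1)=\mathbb E\,\mathrm{KL}(p_{\mu_1}\|p_{q_1})\le\mathbb ED(\mu_1\|q_1)\le s/64.$$

On the other hand, the inequality $\mathrm{KL}\le\log(1+\chi^2)$ gives

$$I(\theta_1;y_1)=\tfrac12d_1a^2-\mathrm{KL}(p_{q_1}\|\varphi)\ge d_1\big(\tfrac12a^2-\log\cosh a^2\big)\ge s/32.$$

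By the chain rule, $I(\theta;y_1\mid\mu)\ge s/64$. Hence $\mathbb ES(\nu)\le S(\theta\mid\mu,y_1)\le\log n-s/64$. Since $\|\nu\|_{\ell^2}^2\ge e^{-S(\nu)}$, Jensen's inequality gives $\mathbb E\|\nu-q_2\|_{\ell^2}^2\ge e^{s/64}/(2n)$. By Lemma 6 and the choice of $K$,

$$\mathbb ED(\nu\|q_2)\ge\frac{c_1^{2j}e^{s/64}}{2n}\ge\frac{e^{s/128}}{2n}.$$

Thus $\mathcal V_n^\star(s)\ge c\min\{1,e^{s/256}/n\}\ge c\,\Gamma_{4n}(s/256)$.

*Case 3: $s>d$.* If $s\le32\pi^2d$, use monotonicity and the previous cases at $s/(32\pi^2)$. Otherwise, Lemma 4 with $w^2=s/d$ gives $s\mathcal V_n^\star(s)\ge d/32$, because $n\le4^d$.

**(b), upper bound.** Now $k=k(n)\ge d$, and $n+1\le N_{k+1}\le2\cdot4^k$. Use the batch balanced to degree $k$, and put $C_1=60e^{16}$.

If $s\le k/(2C_1)$, Theorem 3(b) gives

$$\mathcal V_n^\star(s)\le32(C_1s/k)^k\le32\Big(1+\frac k{2C_1s}\Big)^{-k}.$$

If $k/(2C_1)<s\le c_0s_\star$, then $d/s\le2C_1$ and $k\ge k^2/(2C_1s)$. Lemma 3 and (7) give

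$$\mathcal V_n^\star(s)\le Ce^{-ck^2/s}\le C(1+ck/s)^{-k}.$$

**(b), lower bound.** If $s\le k$, put $j=k+1$ and let $q$ be uniform on $\sqrt{s/j}\,\mathcal X_j$. This set has $N_j>n$ points. By (9), $\|\mu-q\|_{\ell^2}^2\ge N_j^{-2}\ge16^{-j}$. Lemma 6 then gives $\mathcal V_n^\star(s)\ge c(cs/k)^k$, which implies the claim.

If $k<s\le c_0s_\star$, apply Lemma 5 with $h=\sqrt{s/d}/m$. By (5), $h\le1$ and $d/h^2\le Ck^2/s$. Since $s\le k^2$ and $\log k\le k^2/s$,

$$\mathcal V_n^\star(s)\ge ck^{-4}e^{-Ck^2/s}\ge c\,e^{-(C+4)k^2/s}.$$

By concavity, $\log(1+k/(c's))\ge(k/s)\log(1+1/c')$. The claim follows by taking $c'$ small.

Finally, fix $d$ and $s$ and let $n\to\infty$. Then $k\sim(d!\,n)^{1/d}$ and $s_\star\to\infty$. The two bounds give $\log(1/\mathcal V_n^\star(s))=k\log k+O(k)$, which is the stated asymptotic formula. $\square$
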